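# Saturation in the Regularity of the Noise for Laplacian-like Inverse Problems in Rough Media

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Smooth noise** makes a diagonal inverse problem easier: the mean square error improves with each derivative of the noise until it reaches $n^{-1}$. The poster [P] finds that its non-diagonal bounds saturate sooner, in the regularity of both the noise and the truth, and that they need a smoother truth to start.

**Aim:** To decide whether losses of this kind really occur for the forward operator $\mathcal A^{-\ell}$, $\ell\ge1$, where $\mathcal A=-\nabla\cdot(a\nabla)$ on a $d$-dimensional cube. The medium $a$ is known and uniformly elliptic, but only measurable. The noise and prior covariances are the powers $-\beta$ and $-s$ of the Laplacian, and the truth has Sobolev regularity $\gamma$. In the statements on the posterior mean we assume $\beta<s+2\ell$.

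- We find the minimax rate in the worst case over media. It **saturates at $\beta=1+d/2$**. No estimator attains $n^{-1}$ uniformly, however smooth the noise.
- For $\gamma\ge s$ we find the worst-case rate of the optimally scaled posterior mean, up to a logarithm at one value $\beta_*$. It saturates at $\gamma=2s+1$ and at $\beta=\beta_*$. It is polynomially slower than minimax for $1<\beta<\beta_*$.
- For integer $\ell$, one explicit continuous medium realizes both exponents, the second for $s\le\gamma\le2s+1$.
- For $\beta\le1$ every medium has the diagonal minimax rate. For $\beta>1$ a generic continuous medium allows recovery with no error at all.
- For integer $\ell$, $\beta>1$ and $\gamma<s-\frac12$, the worst-case risk of the posterior mean is infinite.

## PROBLEM SET-UP - GENERAL CASE

Let $\Omega=(0,\pi)^d$ and $\mathcal H=L^2(\Omega)$. Let $\mathcal A_0$ be the positive Dirichlet Laplacian, with eigenpairs $\{|k|^2,\phi_k\}_{k\in\mathbb N^d}$, and put $\Lambda=\mathcal A_0^{1/2}$. The space $\mathcal H^t$ has norm $\|u\|_t=\|\Lambda^tu\|$. We write $P_N$ for the projection onto $V_N=\operatorname{span}\{\phi_k:|k|\le N\}$.

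- **Medium:** fix $\delta\in(0,1)$, which may be arbitrarily small. A *medium* is a measurable function $a$ with $|a-1|\le\delta$. Let $\mathcal A=-\nabla\cdot(a\nabla)$ with Dirichlet conditions, $S=\mathcal A^{1/2}$, and $K=\mathcal A^{-\ell}$ for a real $\ell\ge1$.

- **Data:** for $\beta\ge0$ we observe
$$y_n=Ku^\dagger+n^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,\mathcal A_0^{-\beta}).$$
That is, $\langle y_n,f\rangle=\langle u^\dagger,Kf\rangle+n^{-1/2}\zeta(\Lambda^{-\beta}f)$ for $f\in\mathcal H$, where $\zeta$ is white noise.

- **Prior:** $\mathcal N(0,\tau^2\mathcal A_0^{-s})$, where $s=\alpha+\frac d2$ and $\alpha>0$. The posterior mean is $m_n$, and $\lambda=1/(n\tau^2)$.

For $\gamma>0$ define
$$\mathcal R_n(a)=\inf_{\hat u}\sup_{\|u^\dagger\|_\gamma\le1}\mathbb E\|\hat u-u^\dagger\|^2,\qquad 
\mathcal E_n(a,\tau)=\sup_{u^\dagger\in\mathcal H^s,\ \|u^\dagger\|_\gamma\le1}\mathbb E\|m_n-u^\dagger\|^2 .$$
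The estimator $\hat u$ may depend on $a$. We use the parameters
$$2\Delta=s+2\ell-\beta,\qquad \nu=2\ell-(\beta\wedge1)\ge1,\qquad \chi_0=2\ell-\beta+\tfrac d2 .$$
In the diagonal case $a=1$, the minimax rate is $n^{-\gamma/(\gamma+\chi_0)}$ if $\chi_0>0$ and $n^{-1}$ if $\chi_0<0$.

Unless stated otherwise, implied constants depend only on $d,\delta,\ell,\alpha,\beta,\gamma$ and the Sobolev indices displayed. Since $\|Su\|^2=\int a|\nabla u|^2$, the Heinz inequality and duality give
$$\|S^tu\|\asymp\|u\|_t,\qquad |t|\le1. \tag{1}$$
By the min-max principle, the spectral projection $E_N=\mathbf 1_{[0,3N]}(S)$ has rank $O(N^d)$.

For $\beta>1$ the signal need not lie in the Cameron–Martin space of the noise, so we specify the posterior mean without using a likelihood. When $u^\dagger$ is drawn from the prior, the mean square of $\langle y_n,f\rangle-\langle u^\dagger,h\rangle$ is $\tau^2F_\lambda(f)$, where
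$$F_\lambda(f)=\|Kf-h\|_{-s}^2+\lambda\|f\|_{-\beta}^2 .$$
Gaussian conditioning is orthogonal projection, so $\langle m_n,h\rangle=\lim_j\langle y_n,f_j\rangle$ along a minimizing sequence for $F_\lambda$. We use this linear version of $m_n$.

Equip $\mathcal D=\{v\in\mathcal H^s:Kv\in\mathcal H^\beta\}$ with the complete inner product
$$B(v,w)=\langle Kv,Kw\rangle_\beta+\lambda\langle v,w\rangle_s,\qquad B(v):=B(v,v).$$
Define $R:\mathcal H\to\mathcal D$ by $B(Rh,v)=\langle h,v\rangle$ for all $v\in\mathcal D$, and put
$$\Phi(\lambda)=\lambda\operatorname{tr}R,\qquad W(\lambda)=\sum_k\|KR\phi_k\|_\beta^2 .$$

- **Lemma 1:** For each $u^\dagger\in\mathcal H^s$ the above limit exists in mean square, and
$$\mathbb E\|m_n-u^\dagger\|^2=\|b\|^2+n^{-1}W(\lambda).$$
The bias $b=b(u^\dagger)\in\mathcal D$ is determined by
$$B(b,v)=-\lambda\langle u^\dagger,v\rangle_s\qquad(v\in\mathcal D). \tag{2}$$
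Moreover,
$$\frac{\Phi(\mu)-\Phi(\lambda)}{\mu}\le W(\lambda)\le\frac{\Phi(\lambda)}\lambda\qquad(\mu>\lambda), \tag{3}$$
$$B(w+b(w))\le\|Kw\|_\beta^2\qquad(w\in\mathcal D). \tag{4}$$

*Proof.* In $\mathcal H\oplus\mathcal H$, $F_\lambda(f)$ is the squared distance from $(\Lambda^{-s}h,0)$ to $(\Lambda^{-s}Kf,\sqrt\lambda\Lambda^{-\beta}f)$. The orthogonal complement of the vectors of the second kind consists of the vectors
$$Uv=(\lambda\Lambda^sv,-\sqrt\lambda\Lambda^\beta Kv),\qquad v\in\mathcal D .$$
Since $\langle Uv,Uw\rangle=\lambda B(v,w)$, the projection of $(\Lambda^{-s}h,0)$ onto this complement is $URh$. Hence $\inf F_\lambda=\lambda\langle Rh,h\rangle$, and
$$\Lambda^{-s}(h-Kf_j)\to\lambda\Lambda^sRh,\qquad \Lambda^{-\beta}f_j\to\Lambda^\beta KRh .$$
It follows that
$$\langle m_n-u^\dagger,h\rangle=-\lambda\langle u^\dagger,Rh\rangle_s+n^{-1/2}\zeta(\Lambda^\beta KRh).$$
The first term equals $\langle b,h\rangle$, which gives the risk formula.

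The trace of $R$ is finite because $\inf F_\lambda\le\|h\|_{-s}^2$. The upper bound in (3) follows from $\|KRh\|_\beta^2\le B(Rh)=\langle Rh,h\rangle$. For the lower bound, insert $f_j$ in $F_\mu=F_\lambda+(\mu-\lambda)\|\cdot\|_{-\beta}^2$, pass to the limit and sum over $h=\phi_k$. Finally, $B(w+b(w),v)=\langle Kw,Kv\rangle_\beta$, which implies (4). ∎

Our minimax lower bounds use Assouad's method [Ts] in the following form.

- **Lemma 2:** Let finitely many vectors $u_j$ satisfy $\|Ku_j\|_\beta\le n^{-1/2}$, and $\|\sum\pm u_j\|_\gamma\le1$ for all choices of signs. Suppose that $\|\sum t_ju_j\|^2\ge\sum\rho_j^2t_j^2$ for all real $t_j$, with $\rho_j>0$. Then $\mathcal R_n(a)\gtrsim\sum\rho_j^2$.

*Proof.* Take $u^\dagger=\sum\epsilon_ju_j$ with independent uniform signs, and write the projection of $\hat u$ onto the span as $\sum\hat t_ju_j$. The loss is at least $\sum\rho_j^2(\hat t_j-\epsilon_j)^2$. Changing one sign moves the mean of the data by at most 2 in the Cameron–Martin norm. Each sign is therefore misjudged with probability at least $\mathbb P(\mathcal N(0,1)>1)$. ∎

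## PROBLEM SET-UP - OSCILLATING CASE

For an integer $M$ consider the medium
$$a_M(x)=1+\frac\delta d\sum_{i=1}^d\cos(Mx_i),$$
and let $c_0=\delta/(4d)$.

- **Lemma 3:** The following estimates hold in the medium $a_M$, uniformly in $M$.

  i) For $t\ge0$, $\ \|\mathcal A^\ell q\|_t\lesssim M^{2\ell-1+t}\|q\|_1+\|q\|_{2\ell+t}$.

  ii) For $p\in V_{c_0M}$, $r\ge1$ and $t\ge-1$,
$$\|S^rp\|\asymp M^{r-1}\|p\|_1,\qquad \|\mathcal A^\ell p\|_t\asymp M^{2\ell-1+t}\|p\|_1 .$$

*Proof.* Extend functions oddly and $2\pi$-periodically in each variable. Since $a_M$ is even, $\mathcal A$ is the restriction of the periodic operator to odd functions. On the torus put $\Lambda_M=(M^2-\sum_i\partial_i^2)^{1/2}$.

After the substitution $x\mapsto Mx$ the coefficient no longer depends on $M$. Interior elliptic estimates, summed over the period cells, then give
$$\|(M^2+\mathcal A)^{t/2}v\|\asymp\|\Lambda_M^tv\|$$
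for even integers $t\ge0$. The Heinz inequality extends this to all $t\ge0$. Multiplication by $a_M$ shifts frequencies by at most $M$, so for $r\ge2$ and $t\ge0$,
$$\|S^rq\|_t\lesssim\|\Lambda_M^{r+t-2}\nabla\cdot(a_M\nabla q)\|\lesssim\|\Lambda_M^{r+t-1}\nabla q\|\lesssim M^{r+t-1}\|q\|_1+\|q\|_{r+t}.$$
This proves (i), and the upper bounds in (ii) for $r\ge2$ and $t\ge0$. By (1) and interpolation, those upper bounds extend to $r\ge1$ and then to $t\ge-1$.

For $p\in V_{c_0M}$ write
$$\mathcal Ap=a_M\mathcal A_0p+\frac{\delta M}d\sum_i\sin(Mx_i)\,\partial_ip .$$
The $2d$ functions $e^{\pm \mathrm iMx_i}\partial_ip$ have disjoint spectra, so the second term has norm $\delta M\|p\|_1/(\sqrt2d)$. The first has norm at most $\delta M\|p\|_1/(2d)$. This gives the lower bound at $r=2$.

The function $r\mapsto\log\|S^rp\|$ is convex. The upper bounds on $[1,\infty)$ and the lower bound at the interior point 2 therefore give the lower bound for every $r\ge1$. The same argument applies to $t\mapsto\log\|\mathcal A^\ell p\|_t$, with interior point $t=0$. ∎

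**Observation:** A source of frequency $M$ can resonate with the medium and produce a signal of frequency 1. Smoothness of the noise gives no help at that frequency.

## MINIMAX RATES - WORST CASE

Define $\chi_1=\max\{\chi_0,\,2\ell-1\}$.

- **Theorem 1:** For all $\ell\ge1$, $\beta\ge0$ and $\gamma>0$,
$$\sup_a\mathcal R_n(a)\asymp n^{-\frac{\gamma}{\gamma+\chi_1}},$$
except that $n$ is replaced by $n/\log n$ on the right when $\beta=1+\frac d2$. The same holds for the supremum over smooth media.

*Proof.* Put $\sigma(N)=\sum_{|k|\le N}|k|^{2-2\beta}$. Then $N^{4\ell-2}\sigma(N)\asymp N^{2\chi_1}$, with an extra factor $\log N$ when $\beta=1+\frac d2$. Choose an integer $N$ with
$$N^{-2\gamma}\asymp n^{-1}N^{4\ell-2}\sigma(N).$$
We show that $\sup_a\mathcal R_n(a)\asymp N^{-2\gamma}$.

*Upper bound.* For $v\in V_N$ we have $\|(I-E_N)v\|\le\|Sv\|/(3N)\le\frac12\|v\|$. So there is a map $T:\mathcal H\to V_N$ with $\|T\|\le2$ and $TE_N=I$ on $V_N$. Take $\hat u=TE_NS^{2\ell}y_n$.

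Its bias is $(TE_N-I)(I-P_N)u^\dagger$, of norm at most $3N^{-\gamma}$. Its variance is at most
$$4n^{-1}\sum_k|k|^{-2\beta}\|E_NS^{2\ell}\phi_k\|^2 .$$
For $|k|\le N$, (1) gives $\|E_NS^{2\ell}\phi_k\|\lesssim N^{2\ell-1}|k|$. The remaining terms of the sum total at most $N^{-2\beta}\|E_NS^{2\ell}\|_{HS}^2\lesssim N^{2\chi_0}$. Hence the variance is $O(n^{-1}N^{4\ell-2}\sigma(N))$.

*Lower bound.* In the medium $a_N$ take
$$u_k=c\,n^{-1/2}|k|^{-\beta}\mathcal A^\ell\phi_k,\qquad |k|\le c_0N .$$
By Lemma 3(ii), Lemma 2 applies for a small constant $c$, with $\rho_k\asymp n^{-1/2}N^{2\ell-1}|k|^{1-\beta}$. Thus $\mathcal R_n(a_N)\gtrsim n^{-1}N^{4\ell-2}\sigma(c_0N)\asymp N^{-2\gamma}$. ∎

## POSTERIOR CONSISTENCY - WORST CASE

Assume $\Delta>0$ and define
$$\chi_2=\max\Big\{\chi_0\Big(1+\frac{(\beta-1)_+}{2\Delta}\Big),\ 2\ell-1\Big\},\qquad 
\beta_*=1+\frac d2+\frac{d(2\ell-1)}{2s}.$$
The two entries of the maximum agree at $\beta=\beta_*$. Note that $1+\frac d2<\beta_*<2\ell+\frac d2$.

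- **Theorem 2:** Let $\ell\ge1$ and $\Delta>0$. Suppose that $\gamma\ge s$, or that $\beta\le1$ and $\gamma>0$. Put $g=\min\{\gamma,2s+1\}$. If $\beta\ne\beta_*$, then
$$\inf_{\tau>0}\sup_a\mathcal E_n(a,\tau)\asymp n^{-\frac g{g+\chi_2}},$$
and the rate is attained for $n\tau^2=n^{(s+\nu)/(g+\chi_2)}$. If $\beta=\beta_*$, the lower bound remains valid and the upper bound holds with $n/\log n$ in place of $n$.

*Proof.* Put
$$N=\lambda^{-\frac1{2(s+\nu)}},\qquad \omega=\min\Big\{\frac{\alpha}{2\Delta},\frac s{s+\nu}\Big\}.$$
The minimum equals its first entry exactly when $\beta\le\beta_*$. Since $s+\nu=2\Delta+(\beta-1)_+$, we have $\lambda^{\omega-1}=N^{2\chi_2}$. We prove that, for $\lambda$ below some $\lambda_0>0$,
$$\sup_a\mathcal E_n(a,\tau)\asymp N^{-2g}+n^{-1}N^{2\chi_2}, \tag{5}$$
with a factor $\log N$ in the upper bound for the second term if $\beta=\beta_*$. We also prove that the left side is bounded below for $\lambda\ge\lambda_0$. Optimizing in $N$ then gives the theorem.

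*Step 1: interpolation.* For $v\in\mathcal D$ let $X=\|S^{-\nu}v\|\asymp\|Kv\|_{\beta\wedge1}$. Interpolation in the scale of $S$, together with (1), gives
$$\|v\|_{-1}\lesssim X^{1/\nu}\|v\|^{1-1/\nu}. \tag{6}$$
Combine this with $\|v\|^{s+1}\le\|v\|_{-1}^s\|v\|_s$. We obtain the following, first for $t=0$ and $t=-1$, and then by interpolation for all $-1\le t\le s$:
$$\|v\|_t\lesssim X^{\frac{s-t}{s+\nu}}\|v\|_s^{\frac{\nu+t}{s+\nu}}\lesssim N^{\nu+t}B(v)^{1/2}. \tag{7}$$
This holds for every $\lambda>0$. With (4) it yields
$$\|w+b(w)\|\lesssim N^\nu\|Kw\|_\beta\qquad(w\in\mathcal D). \tag{8}$$

*Step 2: upper bound for the bias.* Let $s\le r\le2s+1$. By (2) and (7),
$$B(b)\le\lambda\|u^\dagger\|_r\|b\|_{2s-r}\lesssim N^{-r-\nu}\|u^\dagger\|_rB(b)^{1/2}.$$
A second use of (7) gives
$$\|b(u^\dagger)\|\lesssim N^{-r}\|u^\dagger\|_r . \tag{9}$$
This covers $\gamma\ge s$.

Now let $\beta\le1$ and $\gamma<s$, so that $\mathcal D=\mathcal H^s$. By (1), for a large constant $\kappa$ we have $\|(I-P_{\kappa N})v\|\le\frac12\|v\|$ on $\operatorname{ran}E_N$. Hence $E_N:V_{\kappa N}\to\operatorname{ran}E_N$ has a right inverse of norm at most 2. Choose $v\in V_{\kappa N}$ with
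$$E_Nv=E_N(I-P_N)u^\dagger,\qquad \|v\|\le2N^{-\gamma},$$
and put $u_1=P_Nu^\dagger+v$ and $u_2=u^\dagger-u_1$. Then $\|u_1\|_s\lesssim N^{s-\gamma}$ and $\|u_2\|\lesssim N^{-\gamma}$. Since $E_Nu_2=0$, also $\|Ku_2\|_\beta\lesssim N^{-\nu-\gamma}$. Applying (9) to $u_1$ and (8) to $u_2$ gives $\|b(u^\dagger)\|\lesssim N^{-\gamma}$.

*Step 3: upper bound for the variance.* The nonzero eigenvalues $r_1\ge r_2\ge\dots$ of $R$ are the min-max values of $\|v\|^2/B(v)$ on $\mathcal D$. Let $J=j^{1/d}/2$, so that $\dim V_J<j$.

If $P_Jv=0$, then $\lambda\|v\|^2\le J^{-2s}B(v)$. If instead $P_JKv=0$, then $X\lesssim J^{-(\beta-1)_+}B(v)^{1/2}$, and we use the first inequality of (7). Therefore
$$\lambda r_j\lesssim\min\big\{j^{-2s/d},\ \lambda^{\frac s{s+\nu}}j^{-\eta}\big\},\qquad \eta=\frac{2s(\beta-1)_+}{d(s+\nu)} .$$
The two bounds agree at $j=\lambda^{-d/(4\Delta)}$, and $\eta=1$ exactly when $\beta=\beta_*$. Splitting the sum at that index gives, for small $\lambda$,
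$$\Phi(\lambda)\lesssim\lambda^\omega, \tag{10}$$
with a factor $\log(1/\lambda)$ if $\beta=\beta_*$. By (3), the upper bound in (5) follows.

*Step 4: the bias is at least $N^{-\gamma}$.* Write $\phi=\phi_{(1,\dots,1)}$. For every large integer $M$ there are a medium and a $w\in\mathcal D$ with
$$\|w\|=1,\qquad \|w\|_t\lesssim M^t\quad(t\ge0),\qquad \|Kw\|_\beta\lesssim M^{-\nu}. \tag{11}$$
For $\beta\le1$ take $a=1$ and $w=\phi_{(M,\dots,M)}$. For $\beta>1$ take $a_M$ and normalize $\mathcal A^\ell\phi$, using Lemma 3.

By (8), $\|b(w)\|\ge\frac12$ once $M$ is a large multiple of $\max\{N,1\}$. The truth $w/\|w\|_\gamma$ thus has bias $\gtrsim\max\{N,1\}^{-\gamma}$. This also settles the range $\lambda\ge\lambda_0$.

*Step 5: the bias is at least $N^{-2s-1}$.* In the medium $a_M$, with $M$ large, put
$$q=\Lambda^{-2\beta}\mathcal A^\ell\phi,\qquad z=\mathcal A^\ell q .$$
We claim that
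$$\|z\|_s\lesssim M^{s+2\nu-1},\qquad \|z\|\gtrsim M^{2\nu-1}. \tag{12}$$
For $t\ge1$, Lemma 3(ii) gives
$$\|q\|_t\le\|\mathcal A^\ell\phi\|_{t-2(\beta\wedge1)}\lesssim M^{2\ell-1+t-2(\beta\wedge1)}.$$
The first claim now follows from Lemma 3(i).

For the second claim, suppose first that $\ell>1$, so that $\nu>1$. Put $Y=\|Kz\|_\beta=\|\mathcal A^\ell\phi\|_{-\beta}$. Then $Y\gtrsim M^{\nu-1}$ by Lemma 3(ii). This is immediate for $\beta\le1$, and for $\beta>1$ it follows from $Y\gtrsim\langle\mathcal A^\ell\phi,\phi\rangle=\|S^\ell\phi\|^2$. By (6),
$$Y^2=\langle z,\phi\rangle\lesssim\|z\|_{-1}\lesssim Y^{1/\nu}\|z\|^{1-1/\nu}.$$
Hence $\|z\|\gtrsim Y^{(2\nu-1)/(\nu-1)}\gtrsim M^{2\nu-1}$.

If $\ell=1$, we compute on the torus, where
$$\mathcal Ae^{\mathrm ik\cdot x}=|k|^2e^{\mathrm ik\cdot x}+\frac\delta{2d}\sum_{k'=k\pm Me_i}(k\cdot k')\,e^{\mathrm ik'\cdot x}.$$
Take $k=(1,\dots,1)$ and $k'=k+Me_1$. For $M\ge3$, the only frequency of $\phi$ congruent to $k'$ modulo $M$ is $k$. So the coefficient of $z$ at $k'$ equals that of $\phi$ at $k$, multiplied by
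$$\frac\delta{2d}(d+M)\big(|k|^{2-2\beta}+|k'|^{2-2\beta}\big)\asymp M^{2\nu-1}.$$
This proves (12).

Since $\langle Kz,Kv\rangle_\beta=\langle\phi,v\rangle$ for $v\in\mathcal D$, we have $R\phi=z+b(z)$. By (9) and (12), $\|b(z)\|\lesssim(M/N)^s\|z\|$. Taking $M=\lfloor cN\rfloor$ with $c$ small gives $\|R\phi\|\gtrsim N^{2\nu-1}$. Finally $b(\phi)=-\lambda d^sR\phi$ by (2), so $\|b(\phi)\|\gtrsim N^{-2s-1}$.

*Step 6: lower bound for the variance.* If $\beta\le\beta_*$, take $a=1$. The terms with $|k|\asymp\lambda^{-1/(4\Delta)}$ give
$$W(\lambda)=\sum_k\frac{|k|^{4\ell-2\beta}}{(1+\lambda|k|^{4\Delta})^2}\gtrsim\lambda^{\frac\alpha{2\Delta}-1}=\lambda^{\omega-1}.$$
If $\beta>\beta_*$, let $\mu=\kappa\lambda$ and use (11) with $M\asymp\mu^{-1/(2s+2\nu)}$. In that medium,
$$\Phi(\mu)\ge\frac{\mu}{\|Kw\|_\beta^2+\mu\|w\|_s^2}\gtrsim\mu^{\frac s{s+\nu}}. \tag{13}$$
For a large constant $\kappa$, (10) and (3) give $W(\lambda)\gtrsim\lambda^{\omega-1}$. This completes the proof of (5). ∎

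**Observation:** Let $s\le\gamma\le2s+1$. The posterior mean attains the rate of Theorem 1 for $\beta\le1$ and for $\beta>\beta_*$. For $1<\beta<\beta_*$ we have $\chi_2>\chi_1$, so every scaling loses a power of $n$.

## RATES OF CONVERGENCE - A SINGLE MEDIUM

The media used in the lower bounds above change with $n$. For integer $\ell$ this can be avoided. Let
$$a_\star(x)=1+\frac\delta\pi\,x_1\cos\big(e^{1/x_1}\big),$$
which is continuous on $\overline\Omega$ and smooth in $\Omega$.

- **Theorem 3:** Let $\ell\ge1$ be an integer. For all $\beta\ge0$ and $\gamma>0$,
$$\mathcal R_n(a_\star)=n^{-\frac\gamma{\gamma+\chi_1}+o(1)}.$$
If also $\Delta>0$ and $s\le\gamma\le2s+1$, then
$$\inf_{\tau>0}\mathcal E_n(a_\star,\tau)=n^{-\frac\gamma{\gamma+\chi_2}+o(1)}.$$

*Proof.* Only the lower bounds are needed. If $p\in C_c^\infty(\Omega)$, then $\mathcal A^\ell p\in C_c^\infty(\Omega)$. Upper bounds on Sobolev norms can therefore be checked by differentiation and then interpolated. We use two families of such $p$.

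*Near the boundary.* The interval $I_M=\{t:M\le e^{1/t}\le2M\}$ has length $\asymp(\log M)^{-2}$. Rescale a fixed nonzero bump function to the box $I_M\times(0,\pi)^{d-1}$, and call it $p$. Then $\|p\|_t=M^{o(1)}$ for $t\ge0$.

On this box, the derivatives of $a_\star$ of order $j$ are at most $M^{j+o(1)}$. Each term of $\mathcal A^\ell p$ has at least one derivative on $p$. Thus
$$\|\mathcal A^\ell p\|_t\le M^{2\ell-1+t+o(1)}\qquad(t\ge0).$$
Next,
$$\partial_1a_\star=\frac{\delta}{\pi x_1}e^{1/x_1}\sin(e^{1/x_1})+O(1).$$
The mean of $\sin^2(e^{1/x_1})$ tends to $\frac12$ on any subinterval occupying a fixed fraction of $I_M$. Hence $\|\mathcal Ap\|\ge M^{1-o(1)}$, and log-convexity gives
$$\|\mathcal A^\ell p\|\ge\|\mathcal Ap\|^{2\ell-1}\|Sp\|^{2-2\ell}\ge M^{2\ell-1-o(1)}.$$
So for $\beta>1$, (11) holds in the medium $a_\star$ for every large $M$, up to factors $M^{o(1)}$. Lemma 2 with one vector and $M=n^{1/(2\gamma+4\ell-2)}$ yields
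$$\mathcal R_n(a_\star)\ge n^{-\frac\gamma{\gamma+2\ell-1}-o(1)}.$$

*In the interior.* In a fixed cube compactly contained in $\Omega$, take $\asymp J^d$ disjointly supported translates $p_j$ of $J^{d/2}\psi(Jx)$, where $\psi$ is a fixed nonzero bump function. For $p=\sum t_jp_j$ and $r\ge0$,
$$\|p\|_r\lesssim J^r|t|,\qquad \|\mathcal A^\ell p\|_r\lesssim J^{2\ell+r}|t|,\qquad \|\mathcal A^\ell p\|\gtrsim J^{2\ell}|t| .$$
The last bound follows by log-convexity from $\|p\|\asymp|t|$ and $\|Sp\|\asymp J|t|$.

When $\chi_0>0$, apply Lemma 2 to the vectors $cn^{-1/2}J^{-\beta}\mathcal A^\ell p_j$ with $J=n^{1/(2\gamma+2\chi_0)}$. This gives $\mathcal R_n(a_\star)\gtrsim n^{-\gamma/(\gamma+\chi_0)}$. The first assertion follows. So does the second when $\beta\le1$, since then $\chi_2=\chi_1$.

*The posterior mean for $\beta>1$.* With $J=\lambda^{-1/(4\Delta)}$, the interior family spans a space of dimension $\asymp J^d$ on which $\|v\|^2/B(v)\gtrsim J^{4\ell-2\beta}$. Hence $\Phi(\lambda)\gtrsim\lambda^{\alpha/(2\Delta)}$. The boundary family gives $\Phi(\lambda)\ge\lambda^{s/(s+\nu)+o(1)}$, as in (13). Together with (10), these show that $\Phi(\lambda)=\lambda^{\omega+o(1)}$.

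Apply (3) with $\mu=\lambda^{1-\varepsilon}$, and apply Step 4 with $M=N^{1+\varepsilon}$. Since $\varepsilon>0$ is arbitrary,
$$\mathcal E_n(a_\star,\tau)\ge N^{-2\gamma-o(1)}+n^{-1}N^{2\chi_2-o(1)}\qquad(N\to\infty).$$
For bounded $N$, Step 4 gives a positive lower bound. Optimizing in $N$ finishes the proof. ∎

| $\beta$ | $1$ | $5/4$ | $7/4$ | $11/4$ |
|---|---|---|---|---|
| Minimax, $a=1$ | $2/5$ | $4/9$ | $4/7$ | $1$ |
| Minimax, $a=a_\star$ | $2/5$ | $4/9$ | $1/2$ | $1/2$ |
| Best posterior mean, $a=a_\star$ | $2/5$ | $7/17$ | $5/11$ | $1/2$ |

**Table:** Exponents of $n^{-1}$ in the mean square error for $d=\ell=s=\gamma=1$.

## POSTERIOR CONSISTENCY - GENERIC CASE

We now ask how much a favourable medium can improve on the diagonal rate.

- **Theorem 4:** Let $\ell\ge1$.

  i) If $\beta\le1$ and $\gamma>0$, then $\mathcal R_n(a)\asymp n^{-\gamma/(\gamma+\chi_0)}$ uniformly over all media.

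  ii) There is a residual set of continuous media, in the uniform topology, for which the following holds for all $\beta>1$ and all $n$. One estimator recovers every $u^\dagger\in\mathcal H$ with probability one. Moreover, $m_n=u^\dagger$ almost surely for every $\tau$ and every $u^\dagger\in\mathcal H^s$.

We need a lemma, which we state in a local form for use in the next section.

- **Lemma 4:** Let $O\subset\Omega$ be open. Consider the complete metric space of media in $C(\overline\Omega)$ that equal 1 on $\Omega\setminus O$. For a residual set of these media, every $p\in\bigcup_{\beta>1}\mathcal H^\beta$ with $\mathcal Ap\in\mathcal H$ satisfies $\nabla p=0$ on $O$.

*Proof.* Fix $i\le d$, $j\in\mathbb N$, and $\varphi$ in a countable subset of $C_c^\infty(O)$ dense in $L^2(O)$. Let $\mathcal F$ be the set of media for which some $p$ satisfies
$$\|p\|_{1+1/j}+\|\mathcal Ap\|\le j,\qquad \int\varphi\,\partial_ip=1 .$$
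This set is closed, because $\mathcal H^{1+1/j}$ embeds compactly in $\mathcal H^1$. It suffices to show that it has empty interior.

Suppose $a$ is an interior point. We may assume $\|a-1\|_\infty<\delta$. Take $\psi\in C_c^\infty(O)$ equal to 1 on the support of $\varphi$. For a small $\varepsilon>0$, all the media $a+\varepsilon\psi\cos(Mx_i)$ belong to $\mathcal F$. Along a subsequence, the corresponding functions $p_M$ converge in $\mathcal H^1$ to some $p$.

Test their equations against $v_M=M^{-1}\varphi\sin(Mx_i)$, which tends to 0 in $\mathcal H$ and is bounded in $\mathcal H^1$. By the Riemann–Lebesgue lemma,
$$0=\lim_M\int\big(a+\varepsilon\psi\cos(Mx_i)\big)\nabla p_M\cdot\nabla v_M=\frac\varepsilon2\int\varphi\,\partial_ip=\frac\varepsilon2 .$$
This is a contradiction. ∎

*Proof of Theorem 4.* (i) The upper bound is Theorem 1. For a large constant $\kappa$, the space $V_{\kappa N}\cap\ker E_N$ has dimension $\asymp N^d$. On it, (1) gives $\|Ku\|_\beta\lesssim N^{-\nu}\|u\|$. Apply Lemma 2 to an orthonormal basis multiplied by $cn^{-1/2}N^\nu$, with $N=n^{1/(2\gamma+2\chi_0)}$.

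(ii) Lemma 4 with $O=\Omega$ gives $K\mathcal H\cap\mathcal H^\beta=\{0\}$. Thus $\mathcal D=\{0\}$, and $m_n=u^\dagger$ by Lemma 1.

The pairs $(Kf,\Lambda^{-\beta}f)$ also have trivial orthogonal complement in $\mathcal H\oplus\mathcal H$. We can therefore choose $f_{kj}$ with $\|Kf_{kj}-\phi_k\|+\|f_{kj}\|_{-\beta}\le2^{-j}$. For every $u^\dagger\in\mathcal H$, almost surely $\langle y_n,f_{kj}\rangle\to\langle u^\dagger,\phi_k\rangle$ as $j\to\infty$, for all $k$. ∎

## POSTERIOR CONSISTENCY - ROUGH TRUTH

For $\beta>1$, Theorem 2 requires a minimum regularity of the truth. Some such requirement is necessary.

- **Theorem 5:** Let $\ell\ge1$ be an integer, $\beta>1$, $\Delta>0$ and $0<\gamma<s-\frac12$. Then $\sup_a\mathcal E_n(a,\tau)=\infty$ for every $n$ and $\tau$, even if the supremum is restricted to continuous media.

*Proof.* Suppose the supremum is finite. Constants in this proof may depend on $n$ and $\tau$. By increasing $\gamma$ we may assume $\theta:=s-\gamma\in(\frac12,1]$.

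For $0<t\le1$ let $Q_t$ be the closed ball of radius $t$ about the centre of $\Omega$. Choose a medium given by Lemma 4 with $O=\Omega\setminus Q_t$. Put $r=s+2\ell>\beta$ and
$$X_t=\{p\in\mathcal H^r:\operatorname{supp}p\subset Q_t\}.$$
If $v\in\mathcal D$, then $Kv$ vanishes outside $Q_t$, by Lemma 4 and the boundary condition. On $\mathcal H^1$ functions supported in $Q_t$, the operators $\mathcal A$ and $\mathcal A_0$ agree and do not enlarge supports. Hence $\mathcal D=\mathcal A_0^\ell X_t$.

In terms of $p=Kv$, the form $B$ becomes
$$[p,q]=\langle p,q\rangle_\beta+\lambda\langle p,q\rangle_r ,$$
which does not depend on $t$. Fix $h\in\mathcal H$ not orthogonal to $\mathcal A_0^\ell X_1$, and write $Rh=\mathcal A_0^\ell p_t$. Then $p_1\ne0$. For $t'<t$, $p_{t'}$ is the $[\cdot,\cdot]$-orthogonal projection of $p_t$ onto $X_{t'}$.

By (2) and our supposition,
$$\lambda|\langle u^\dagger,Rh\rangle_s|=|\langle b,h\rangle|\le C\|u^\dagger\|_\gamma\qquad(u^\dagger\in\mathcal H^s).$$
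So $\|p_t\|_{r+\theta}=\|Rh\|_{2s-\gamma}$ is bounded uniformly in $t$.

Dilation about the centre maps $X_t$ into $X_{t'}$. Locally uniformly in $t,t'>0$, it changes a function $p$ by $O(|t-t'|^\theta\|p\|_{r+\theta})$ in $\mathcal H^r$. This is clear for $\theta=0$ and $\theta=1$, and follows in general by interpolation after inserting a fixed cutoff. The best approximation property and Pythagoras now give
$$[p_t,p_t]-[p_{t'},p_{t'}]=[p_t-p_{t'},p_t-p_{t'}]=O(|t-t'|^{2\theta}).$$
Since $2\theta>1$, the function $t\mapsto[p_t,p_t]$ is constant. Hence $p_t=p_1$ for all $t>0$. Then $p_1$ is supported at one point and must vanish, a contradiction. ∎

**Observation:** For $d=1$ the condition reads $\gamma<\alpha$. This is the regime in which the diagonal theory of [P] lets $\tau_n\to\infty$.

## COMPARISON WITH EARLIER RESULTS

The diagonal rates are in [KVZ] for white noise and in [P], [BR] for coloured noise. The non-diagonal theory of [ALS] assumes the link condition $\|Ku\|_\beta\asymp\|u\|_{\beta-2\ell}$. Its extensions [M], [GVY] also rest on link conditions, and [M] reaches the diagonal saturation point under an additional lifting condition. The results for differential and pseudodifferential operators in [KLS], [GK] and [DFG] use smooth coefficients and white noise.

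We assume only ellipticity, under which the link condition can fail. Our lower bounds therefore do not settle sharpness under the hypotheses of [ALS]. They show that all three kinds of loss noted in [P] occur, in the $L^2$ norm, for elliptic operators whose forms are arbitrarily close to that of the Laplacian. We know of no earlier sharp rates for this class.

The energy and interpolation argument behind (9) follows [N] and [ALS]. The estimator in Theorem 1 is a variant of the Galerkin inversion used in [GVY]. Lemma 4 uses oscillating test functions as in homogenization [Ta], and Theorem 4(ii) is an instance of singular Gaussian detection [S].

Two cases remain open. We do not know whether the logarithm at $\beta=\beta_*$ is needed. We also do not determine the worst-case risk of the posterior mean for $\beta>1$ and $\gamma<s$ outside the range of Theorem 5.
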